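\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Noise coupling and the size of the control region for a stochastic system of fourth- and second-order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear stochastic system on an interval in which a hinged fourth-order parabolic equation, carrying the only control, drives a heat equation. The noise coefficients are bounded, adapted and independent of the space variable. The system is known to be null controllable from every open set when the controlled component $y$ does not enter the noise of the heat equation. We determine how far this extends when the missing term $b(t)y\,\dd W$ is added. For deterministic $b\in C^1([0,T])$, let $\kappa$ be the infimum of $|b'|$ over the zeros of $b$ in $(0,T]$. We prove that null controllability holds from every open set if and only if $\kappa=0$. If $0<\kappa<\infty$, the system is null controllable from large regions, while no nonzero datum can be driven to rest from small intervals. For small $\kappa$, the minimal radius of a control interval with a given center lies between $e^{-C/\kappa^2}$ and $e^{-c/\kappa^{4/3}}$. If the heat component does not enter the noise of the fourth-order equation, the upper bound improves to $e^{-c/\kappa^2}$, so the lower bound has the sharp order.
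\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A fourth-order parabolic equation coupled with a heat equation is the basic structure of the stabilized Kuramoto--Sivashinsky model of \cite{MFK}. In the deterministic case, one localized force in the fourth-order equation suffices to control that model locally to rest \cite{CMP}. Hern\'andez-Santamar\'ia and Peralta \cite{HP} studied stochastic versions of this problem. Their nonlinear results for forward equations rest on the null controllability of
\begin{equation}\label{eq:known}
\begin{cases}
\dd y+y_{xxxx}\,\dd t=\chi_{\D_0}h\,\dd t+(b_1y+b_2z)\,\dd W(t),\\
\dd z-z_{xx}\,\dd t=y\,\dd t+b_3z\,\dd W(t).
\end{cases}
\end{equation}
This holds in every time, from every nonempty open set $\D_0$, and for all bounded adapted coefficients $b_i(t)$; see X.~Liu \cite[Theorem 1.1]{Liu} and, with an estimate of the cost, \cite[Proposition 3.1]{HP}. The proofs use the Lebeau--Robbiano method \cite{LR} in the stochastic form of \cite{Lu}.

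One of the four entries of the noise matrix is missing in \eqref{eq:known}, and also in the more general system of \cite[Section 4]{HP}: the heat equation contains no term $b(t)y\,\dd W(t)$. This term describes a random fluctuation of the very coupling through which the control reaches $z$. Some restriction on it is needed. A counterexample in \cite{Liu} shows that a coupling in the diffusion terms can destroy controllability, and \cite{LL} shows that the deterministic Kalman conditions do not carry over to forward stochastic systems.

The limits of a single drift control have recently been explored in another direction, that of noise coefficients depending on $x$. For the heat equation there are positive results under analyticity or spectral assumptions \cite{LW,HP26} and a counterexample with a smooth coefficient \cite{HL}. We also mention the algebraic criterion of \cite{Fa} for backward systems with constant couplings, and the abstract approach by Riccati equations of \cite{ST}. In the results we know for coefficients independent of $x$, the size of the control region plays no role.

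We ask which coefficients $b$ can be added to \eqref{eq:known} without losing null controllability. The answer depends on how fast $b$ vanishes at a single instant. Simple zeros are the critical case, and for them the control region must have a minimal size.

\subsection{Statement of the main results}

Let $T>0$, $\D=(0,1)$, $Q=\D\times(0,T)$ and $\Sigma=\{0,1\}\times(0,T)$. The control region $\D_0\subset\D$ is always open and nonempty, and $I_\rho(x_0)=(x_0-\rho,x_0+\rho)$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathcal F$ indicates spaces of adapted processes. For $b,b_1,b_2,b_3\in L^\infty_{\mathcal F}(0,T;\R)$, we consider
\begin{equation}\label{eq:sys}
\begin{cases}
\dd y+y_{xxxx}\,\dd t=\chi_{\D_0}h\,\dd t+(b_1y+b_2z)\,\dd W(t)&\text{in }Q,\\
\dd z-z_{xx}\,\dd t=y\,\dd t+(by+b_3z)\,\dd W(t)&\text{in }Q,\\
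y=y_{xx}=z=0&\text{on }\Sigma,\\
y(0)=y_0,\quad z(0)=z_0&\text{in }\D.
\end{cases}
\end{equation}
Controls always belong to $L^2_{\mathcal F}(0,T;L^2(\D_0))$. For $(y_0,z_0)\in L^2(\D)^2$, there is a unique weak solution in $L^2_{\mathcal F}(\Omega;C([0,T];L^2(\D)^2))$; see \cite{LZ} for the well-posedness of linear forward and backward equations.

\begin{defi}
System \eqref{eq:sys} is null controllable from $\D_0$ if every $(y_0,z_0)\in L^2(\D)^2$ admits a control $h$ for which $y(T)=z(T)=0$, a.s.
\end{defi}

\subsubsection{Lack of null controllability}

Our first result is a backward uniqueness property that holds whatever the control is.

\begin{theo}\label{th:neg}
Let $t_0\in[0,T)$ and $\kappa>0$, and assume that $|b(t)|\ge\kappa(T-t)$ a.e.\ in $(t_0,T)\times\Omega$. Suppose that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $\kappa L>\sqrt2$, where $L=\sup_{x\in\D}\dist(x,\D_0)$;
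\item[(ii)] $\D_0\subset I_\rho(x_0)$ with $x_0\in\D$ and $\rho\le\frac14\dist(x_0,\partial\D)$, and $\kappa\ge C_*|\log\rho|^{-1/2}$, where $C_*$ is a constant depending only on $x_0$.
\end{enumerate}
Then every solution of \eqref{eq:sys} with $y(T)=z(T)=0$ a.s.\ vanishes on $[t_0,T]$.
\end{theo}

Part (i) compares two rates. The noise prevents the second moments of $z$ from decaying faster than about $\exp(-\kappa^{-2}/(T-t))$. On the other hand, reaching zero forces a decay like $\exp(-L^2/(2(T-t)))$, in a weak sense, far from $\D_0$. Off-diagonal heat kernel bounds are used for a similar purpose in \cite{HL}.

Part (ii) is the main point, since it applies to every slope $\kappa>0$. A small region acts on only a few directions of the state space at each instant, and the noise limits the speed at which each of them can be contracted. The idea of turning such a limit into a bound on volumes comes from data-rate and signal-to-noise theorems for finite-dimensional stabilization \cite{NE,El,BMF}. Here the number of excited directions is unknown and unbounded, and we use instead a recursion between time scales.

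\subsubsection{Null controllability}

In the opposite direction, we have the following.

\begin{theo}\label{th:pos}
There is an absolute constant $c_*>0$ with the following property. Let $t_0\in[0,T)$ and $\kappa>0$, and assume that $|b(t)|\le\kappa(T-t)$ a.e.\ in $(t_0,T)\times\Omega$. Then \eqref{eq:sys} is null controllable from $\D_0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $7/8\le|\D_0|<1$ and $\kappa\le c_*(1-|\D_0|)^{-1}$;
\item[(ii)] $I_\rho(x_0)\subset\D_0$ and $\kappa\le c_*|\log\rho|^{-3/4}$;
\item[(iii)] $I_\rho(x_0)\subset\D_0$, $b_2\equiv0$ and $\kappa\le c_*|\log\rho|^{-1/2}$.
\end{enumerate}
\end{theo}

If $\D_0$ is an interval, then $L\le1-|\D_0|\le2L$. The two theorems therefore match, up to constants, for long intervals. They also match for short intervals with a fixed center when $b_2\equiv0$. Parts (ii) and (iii) require more than the usual spectral inequality, whose constant leads only to slopes of order $|\log\rho|^{-1}$. We replace the $L^2$ norm on low frequencies by norms built from the resolvent.

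\subsubsection{A necessary and sufficient condition}

For deterministic $b\in C^1([0,T])$, set
\[
\kappa(b)=\inf\{|b'(t)|:\ t\in(0,T],\ b(t)=0\},\qquad\inf\emptyset=+\infty .
\]
Let $\rho_*(x_0)$ be the infimum of those $\rho>0$ for which \eqref{eq:sys} is null controllable from $I_\rho(x_0)\cap\D$.

\begin{cor}\label{cor:main}
Let $b\in C^1([0,T])$ be deterministic and let $b_1,b_2,b_3\in L^\infty_{\mathcal F}(0,T;\R)$. Then \eqref{eq:sys} is null controllable from every $\D_0$ if and only if $\kappa(b)=0$. Moreover, for $x_0\in\D$:
\begin{enumerate}
\item[(a)] If $\kappa(b)=\infty$, no nonzero datum can be driven to zero, whatever $\D_0$ is.
\item[(b)] If $0<\kappa(b)<\infty$, the system is null controllable when $|\D_0|$ is close enough to $1$, and no nonzero datum can be driven to zero from $I_\rho(x_0)$ when $\rho$ is small enough.
\item[(c)] There are $c,C,\kappa_0>0$, depending only on $x_0$, such that for $0<\kappa(b)\le\kappa_0$,
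\[
e^{-C/\kappa(b)^2}\le\rho_*(x_0)\le
\begin{cases}
e^{-c/\kappa(b)^{2}}&\text{if }b_2\equiv0,\\
e^{-c/\kappa(b)^{4/3}}&\text{in general.}
\end{cases}
\]
\end{enumerate}
\end{cor}

Part (a) is the kind of obstruction found in \cite{Liu}, and we claim no novelty for it. The obstruction in (b) is different, because it cannot be detected on any finite number of Fourier modes (see Section \ref{sec:further}). It is already present for $b_1=b_2=b_3=0$ and $b(t)=\kappa(T-t)$, however small $\kappa>0$ is.

\subsection{Outline of the paper}

Section \ref{sec:neg} contains the proof of Theorem \ref{th:neg}. Theorem \ref{th:pos} and Corollary \ref{cor:main} are proved in Section \ref{sec:pos}. Section \ref{sec:further} collects consequences and open questions. Two deterministic lemmas are proved in the appendices.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\D)$, and $\|\cdot\|_{\D_0}$ to $L^2(\D_0)$. We write $\A=-\partial_x^2$ for the Dirichlet Laplacian, so that the hinged fourth-order operator is $\A^2$. Its eigenfunctions are $e_k=\sqrt2\sin(k\pi x)$, with $\A e_k=\lambda_ke_k$ and $\lambda_k=(k\pi)^2$. The orthogonal projection onto $E_K=\operatorname{span}\{e_1,\dots,e_K\}$ is $\Pi_K$. When a radius $\rho$ is given, we set $S=|\log\rho|$.

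\section{Lack of null controllability}\label{sec:neg}

In this section we prove Theorem \ref{th:neg}. We fix a solution with $y(T)=z(T)=0$ and use the time variable $\sigma=1/(T-t)$, for which $\dd\sigma=\sigma^2\dd t$. The threshold in the expression ``for large $\sigma$'' may depend on all the data and on the solution. The proof has four steps.
\begin{itemize}
\item Step 1: we encode the second moments of $z$ away from $\D_0$ in operators $G_\sigma$ and prove three inequalities for them. This settles case (i).
\item Step 2: we identify the directions on which a small region acts at a given time, and show that those of different times are quantitatively independent.
\item Step 3: we deduce a recursion for the determinants of $G_\sigma$.
\item Step 4: we solve the recursion and find $G_\sigma=0$.
\end{itemize}

\subsection{Step 1: second moments away from the control region}

We start with the elementary case of a coefficient that does not vanish.

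\begin{lem}\label{lem:elem}
If $|b|\ge c>0$ a.e.\ in $(t_1,t_2)\times\Omega$ and a solution of \eqref{eq:sys} satisfies $z(t_2)=0$, then $y=z=0$ on $[t_1,t_2]$.
\end{lem}

\begin{proof}
For $m=e^{\lambda_kt}\langle z,e_k\rangle$ and $n=e^{\lambda_kt}\langle y,e_k\rangle$, It\^o's formula gives
\[
\frac{\dd}{\dd t}\E m^2=\E\big(2mn+(bn+b_3m)^2\big)\ge\frac{c^2}4\E n^2-C\E m^2 .
\]
Multiply by $e^{Ct}$ and integrate up to $t_2$.
\end{proof}

Let $\mathcal O\subset\D$ be a nonempty open set with $d=\dist(\mathcal O,\D_0)>0$, and let $P=\A^2-\A$. For $\varphi\in C_c^\infty(\mathcal O)$, define $\psi_\sigma=e^{-\A/\sigma}\varphi$ and
\[
F(\sigma)=\E\Big(\langle z(T-\tfrac1\sigma),\psi_\sigma\rangle^2+\langle z(T-\tfrac1\sigma),P\psi_\sigma\rangle^2\Big),
\qquad G_\sigma[\varphi]=\int_\sigma^\infty F(\tau)\,\dd\tau .
\]
We recall the Davies--Gaffney estimate (see \cite[Theorem 3.3]{CS}):
\begin{equation}\label{eq:DG}
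\|e^{-\A/\sigma}\varphi\|_{\D_0}\le e^{-d^2\sigma/4}\|\varphi\|,\qquad\varphi\in L^2(\mathcal O).
\end{equation}

\begin{prop}\label{prop:G}
Let $\Theta>\kappa^{-2}$ and $0<\beta<d^2/2$. There are $\sigma_0,p\ge2$ such that, for $\sigma_0\le\sigma\le\sigma'$ and $\varphi\in C_c^\infty(\mathcal O)$,
\begin{gather}
G_{\sigma'}[\varphi]\le G_\sigma[\varphi]\le e^{\Theta(\sigma'-\sigma)}G_{\sigma'}[\varphi],\label{eq:Ga}\\
G_\sigma[\varphi]\le(\sigma')^p\Big(G_{\sigma'}[\varphi]+\sup_{\sigma\le\tau\le\sigma'+1}\|\psi_\tau\|_{\D_0}^2\Big),\label{eq:Gb}\\
G_\sigma[\varphi]\le e^{-\beta\sigma}\|\varphi\|^2.\label{eq:Gc}
\end{gather}
\end{prop}

Inequality \eqref{eq:Ga} is the speed limit imposed by the noise. Inequality \eqref{eq:Gb} says that a direction can decay exponentially only while it is seen from $\D_0$.

\begin{proof}
We regard each quantity as a function of $t$ or of $\sigma$, as convenient. The constants $C$ do not depend on $\varphi$ or $\sigma$. For $j\ge0$, put
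\[
m_j=\langle z,P^j\psi_\sigma\rangle,\quad n_j=\langle y,P^j\psi_\sigma\rangle,\quad
g_j=\langle\chi_{\D_0}h,P^j\psi_\sigma\rangle,\quad w_j=bn_j+b_3m_j .
\]
Since $\partial_t\psi_\sigma=\A\psi_\sigma$, we have
\begin{equation}\label{eq:mn}
\dd m_j=n_j\,\dd t+w_j\,\dd W,\qquad
\dd n_j=(g_j-n_{j+1})\,\dd t+(b_1n_j+b_2m_j)\,\dd W .
\end{equation}
The assumption on $b$ gives, for $t>t_0$,
\begin{equation}\label{eq:nw}
|n_j|\le\kappa^{-1}\sigma\,(|w_j|+C|m_j|).
\end{equation}

\smallskip\noindent\textit{The speed limit.}
Choose $\varepsilon>0$ with $(1-\varepsilon)\kappa^2\Theta>1$. By \eqref{eq:nw} and Young's inequality, $2m_jn_j+w_j^2\ge\varepsilon w_j^2-\Theta\sigma^2m_j^2$ for large $\sigma$. As $F=\E(m_0^2+m_1^2)$, It\^o's formula yields
\begin{equation}\label{eq:speed}
\frac{\dd}{\dd\sigma}\big(e^{\Theta\sigma}F\big)\ge\varepsilon\sigma^{-2}e^{\Theta\sigma}\,\E w_0^2\ge0 .
\end{equation}

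\smallskip\noindent\textit{A closed system of three moments.}
By \eqref{eq:mn}, the process $q=m_1+n_0$ satisfies
\[
\dd q=g_0\,\dd t+R\,\dd W,\qquad R=w_1+b_1n_0+b_2m_0 .
\]
From \eqref{eq:nw} we get $|n_1|\le C\sigma(|R|+|m_0|+|n_0|+|q|)$, and hence
\[
2|n_0n_1|\le\sigma R^2+C\sigma(m_0^2+n_0^2+q^2).
\]
Let $V=\E(m_0^2+n_0^2+\sigma q^2)$, so that $F\le2V$. For some $p_0>0$ independent of $\varphi$,
\[
\frac{\dd V}{\dd t}\ge\E\big(2m_0n_0-2n_0n_1+2(n_0+\sigma q)g_0+\sigma R^2\big)\ge-p_0\sigma V-\E g_0^2 .
\]
This reads $\frac{\dd}{\dd t}(\sigma^{p_0}V)\ge-\sigma^{p_0}\E g_0^2$. Since $\E\int_0^T\|h\|_{\D_0}^2\dd t<\infty$, we obtain, for $\tau'\ge\tau$ and $\tau$ large,
\begin{equation}\label{eq:V}
V(\tau)\le(\tau')^{p_0}V(\tau')+C\sup_{\tau\le s\le\tau'}s^{p_0}\|\psi_s\|_{\D_0}^2 .
\end{equation}

\smallskip\noindent\textit{Behavior at the final time.}
As $m_j$ and $n_j$ vanish at $t=T$, \eqref{eq:mn} gives
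\[
n_j(t)=\E\Big(\int_t^T(n_{j+1}-g_j)\,\dd t'\,\Big|\,\mathcal F_t\Big),\qquad
m_j(t)=-\E\Big(\int_t^Tn_j\,\dd t'\,\Big|\,\mathcal F_t\Big).
\]
Each $n_j$ is bounded in $L^2(\Omega)$. By \eqref{eq:DG} applied to $P^j\varphi\in C_c^\infty(\mathcal O)$, we have $\int_t^T\|g_j\|_{L^2(\Omega)}\dd t'=O(e^{-d^2\sigma/4})$. By induction on $k$, all the $n_j$ and $m_j$ are $O((T-t)^k)$ in $L^2(\Omega)$, for every $k$. Therefore $(\tau')^{p_0}V(\tau')\to0$ as $\tau'\to\infty$. Now \eqref{eq:V} and \eqref{eq:DG} give $F(\tau)\le C\tau^{p_0}e^{-d^2\tau/2}\|\varphi\|^2$ for large $\tau$, and \eqref{eq:Gc} follows.

\smallskip\noindent\textit{Conclusion.}
By \eqref{eq:speed}, $F(\tau)\le e^{\Theta(\sigma'-\sigma)}F(\tau+\sigma'-\sigma)$. Integrating over $\tau>\sigma$ proves \eqref{eq:Ga}. Next, \eqref{eq:nw} gives $V\le C\sigma^3(F+\E w_0^2)$. Using \eqref{eq:speed} twice, we find
\[
\int_{\sigma'}^{\sigma'+1}V(\tau')\,\dd\tau'\le C(\sigma')^5F(\sigma'+1)\le C(\sigma')^5G_{\sigma'}[\varphi].
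\]
Integrating \eqref{eq:V} over $\tau\in(\sigma,\sigma')$ and $\tau'\in(\sigma',\sigma'+1)$ gives \eqref{eq:Gb} for $p$ large enough.
\end{proof}

By \eqref{eq:Gc}, $G_\sigma$ extends to a bounded quadratic form on $L^2(\mathcal O)$, for which the three inequalities remain true. We identify it with a nonnegative self-adjoint operator.

It suffices to prove that $G_\sigma=0$ for some large $\sigma$. Indeed, in that case $e^{-(T-t)\A}z(t)$ vanishes a.s.\ on $\mathcal O$ for all $t$ close to $T$. This function is analytic in $x$ and the semigroup is injective, so $z(t)=0$. Lemma \ref{lem:elem} on $[t_0,t]$ then gives the conclusion.

\begin{proof}[Proof of Theorem \ref{th:neg}, case (i)]
Choose $\mathcal O$ with $d>\sqrt2/\kappa$, and then $\kappa^{-2}<\Theta<\beta<d^2/2$. By \eqref{eq:Ga} and \eqref{eq:Gc}, $G_\sigma\le e^{\Theta(\sigma'-\sigma)-\beta\sigma'}$, which tends to $0$ as $\sigma'\to\infty$.
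\end{proof}

\subsection{Step 2: the directions seen from a small interval}

From now on we are in case (ii). We fix
\[
\delta=\tfrac12\dist(x_0,\partial\D),\qquad\mathcal O=\{x:\delta<|x-x_0|<2\delta\},\qquad\beta=\delta^2/10,\qquad\Theta=2\kappa^{-2}.
\]
Then $d\ge\delta/2$, so Proposition \ref{prop:G} applies. For $\tau>0$ and an integer $r\ge1$, let $\mathcal B(\tau,r)$ be the finite-dimensional subspace of $L^2(\mathcal O)$ defined by
\[
\mathcal B(\tau,r)^\perp=\{\varphi\in L^2(\mathcal O):\ \partial_x^j\psi_\tau(x_0)=0\text{ for }0\le j<2r\}.
\]

\begin{lem}\label{lem:unseen}
Let $\sigma$ be large, $\tau\in[\sigma,2\sigma]$ and $\varphi\in\mathcal B(\tau,r)^\perp$. Then
\[
\|\psi_{\tau'}\|_{\D_0}^2\le\rho^{4r}e^{3\sigma}\|\varphi\|^2\qquad\text{for }\tau\le\tau'\le(1+\rho^2/2)\tau .
\]
\end{lem}

\begin{proof}
Write $s=1/\tau$ and $1/\tau'=s-s'$, so that $0\le s'\le\rho^2s/2$. For real $\xi$ with $|\xi|\le\rho$, consider
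\[
\Psi(\zeta)=\sum_k\langle\varphi,e_k\rangle e^{-(s-\zeta^2s')\lambda_k}e_k(x_0+\zeta\xi),\qquad\zeta\in\mathbb C,\ |\zeta|\le1/\rho .
\]
This function is holomorphic, and
\[
|\Psi(\zeta)|^2\le2\sum_ke^{-s\lambda_k+2k\pi}\|\varphi\|^2\le C\sqrt\tau\,e^{\tau}\|\varphi\|^2\le e^{3\sigma}\|\varphi\|^2 .
\]
By the heat equation, the coefficient of $\zeta^j$ in $\Psi$ is a multiple of $\partial_x^j\psi_\tau(x_0)$. Hence $\Psi$ vanishes to order $2r$ at $0$. The Schwarz lemma bounds $|\Psi(1)|^2=|\psi_{\tau'}(x_0+\xi)|^2$ by $\rho^{4r}e^{3\sigma}\|\varphi\|^2$.
\end{proof}

The next lemma is proved in Appendix \ref{app:indep}.

\begin{lem}\label{lem:indep}
There is $c_1>0$, depending only on $x_0$, such that the following holds for large $\sigma$. Let $J,r\ge1$ be integers with $Jr\le c_1\sigma$, and let $\tau_1,\dots,\tau_J\in[\sigma,2\sigma]$ satisfy $\tau_{j+1}-\tau_j=\sigma/J$. Then
\[
\sum_{j=1}^J\|\eta_j\|^2\le e^{\beta\sigma/8}\Big\|\sum_{j=1}^J\eta_j\Big\|^2\qquad\text{for all }\eta_j\in\mathcal B(\tau_j,r).
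\]
\end{lem}

We define the constant of Theorem \ref{th:neg} by $C_*^2=524/(\beta c_1)$. The assumption on $\kappa$ becomes
\begin{equation}\label{eq:ThetaS}
262\,\Theta\le\beta c_1S .
\end{equation}

\subsection{Step 3: a recursion for determinants}

For a compact nonnegative operator $G$ with eigenvalues $\gamma_1(G)\ge\gamma_2(G)\ge\cdots$ and for $s\in\R$, set
\[
N(G,s)=\#\{i:\gamma_i(G)>e^{-s}\},\qquad\Phi(G,s)=\sum_i\big(s+\log\gamma_i(G)\big)_+ .
\]
Both quantities are nondecreasing in $s$ and, by the min-max principle, in $G$.

Let $\sigma'\ge\sigma$, and let $\varphi\in L^2(\mathcal O)$ be orthogonal to $e_1,\dots,e_K$ with $K=\lceil\sigma'\rceil$. By \eqref{eq:Gb} and \eqref{eq:Gc}, for large $\sigma$,
\[
G_\sigma[\varphi]\le(\sigma')^p\big(e^{-\beta\sigma'}+e^{-2\lambda_K/(\sigma'+1)}\big)\|\varphi\|^2\le e^{-\beta\sigma'/2}\|\varphi\|^2 .
\]
Thus $G_\sigma$ is compact. Taking $\sigma'=2a\sigma/\beta$ and using $G_\sigma\le1$, we also get
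\begin{equation}\label{eq:apriori}
\Phi(G_\sigma,a\sigma)\le a\sigma\,N(G_\sigma,a\sigma)\le a\sigma\,(2a\sigma/\beta+1)\qquad\text{for all }a\ge\beta,
\end{equation}
with a threshold for $\sigma$ that is independent of $a$.

The following is the key estimate.

\begin{prop}\label{prop:rec}
Let $\beta\le a\le3\Theta$. For large $\sigma$,
\[
\Phi(G_\sigma,a\sigma)\le\Phi(G_{2\sigma},a\sigma)+\tfrac1{32}\,\Phi(G_\sigma,2a\sigma).
\]
\end{prop}

\begin{proof}
\textit{Choice of the parameters.} Let $J=\lceil128\Theta/a\rceil\le131\Theta/a$. Fix an integer $\ell$, independent of $\sigma$, such that $n=J\ell$ satisfies $n\ge\max\{8\Theta/a,\,4/\rho^2\}$. Put
\[
\tau_k=\Big(1+\frac kn\Big)\sigma,\quad\epsilon=e^{-a\sigma},\quad\theta=e^{\Theta\sigma/n}\le e^{a\sigma/8},\quad
\Lambda=(2\sigma)^p,\quad r=\Big\lceil\frac{(2a+3)\sigma}{4S}\Big\rceil .
\]
Then $\rho^{4r}e^{3\sigma}\le\epsilon^2$. For large $\sigma$ we have $\tau_{k+1}+1\le(1+\rho^2/2)\tau_k$ and $r\le2a\sigma/(\beta S)$. In particular $Jr\le c_1\sigma$, by \eqref{eq:ThetaS}. We abbreviate
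\[
G^k=G_{\tau_k},\qquad\mathcal B_k=\mathcal B(\tau_k,r),\qquad N=N(G_\sigma,3a\sigma/2).
\]

\smallskip\noindent\textit{One time slot.} Fix $0\le k<n$ and let $H=G^{k+1}+\epsilon^2$, which defines an equivalent scalar product on $L^2(\mathcal O)$. By \eqref{eq:Ga}, \eqref{eq:Gb} and Lemma \ref{lem:unseen},
\[
G^k[\varphi]\le\theta H[\varphi]\quad\text{for all }\varphi,\qquad
G^k[\varphi]\le\Lambda H[\varphi]\quad\text{for }\varphi\in\mathcal B_k^\perp .
\]
Let $\pi_k$ be the $H$-orthogonal projection onto $\mathcal B_k^\perp$, and set $D_k[\varphi]=H[\varphi-\pi_k\varphi]$. This is the shorted operator of \cite{AT}. It satisfies $0\le D_k\le H$. It vanishes on $\mathcal B_k^\perp$, so its range lies in $\mathcal B_k$. Moreover,
\[
G^k[\varphi]\le2G^k[\pi_k\varphi]+2G^k[\varphi-\pi_k\varphi]\le2\Lambda H[\varphi]+2\theta D_k[\varphi].
\]
Let $Y_k\subset\mathcal B_k$ be spanned by the eigenvectors of $D_k$ with eigenvalues larger than $\epsilon/\theta$. Let $\nu_k=\dim Y_k$, let $\Pi_{Y_k}$ be the $L^2$-orthogonal projection onto $Y_k$, and let $D_k'=D_k\Pi_{Y_k}$. With $X=G^{k+1}+\epsilon$, we obtain
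\[
G^k\le4\Lambda(X+\theta D_k'),\qquad0\le D_k'\le X,\qquad\operatorname{rank}D_k'=\nu_k .
\]
We restrict these forms to the span $Z$ of the eigenvectors of $G^k$ with eigenvalues larger than $\epsilon$. Since $G^k\le G_\sigma$, we have $\dim Z\le N$. Taking determinants on $Z$ and using the min-max principle gives
\begin{align*}
\epsilon^{\dim Z}e^{\Phi(G^k,a\sigma)}={\det}_ZG^k
&\le(4\Lambda)^{\dim Z}(1+\theta)^{\nu_k}\prod_{i\le\dim Z}\big(\gamma_i(G^{k+1})+\epsilon\big)\\
&\le(8\Lambda\epsilon)^{\dim Z}(2\theta)^{\nu_k}e^{\Phi(G^{k+1},a\sigma)} .
\end{align*}
Therefore
\begin{equation}\label{eq:slot}
\Phi(G^k,a\sigma)\le\Phi(G^{k+1},a\sigma)+N\log(8\Lambda)+\nu_k\log(2\theta).
\end{equation}

\smallskip\noindent\textit{Different slots use different directions.} Let $\mathcal K\subset\{0,\dots,n-1\}$ be a residue class modulo $\ell$. The $J$ times $\tau_k$, $k\in\mathcal K$, are spaced by $\sigma/J$. Let $\mathcal S:\bigoplus_{k\in\mathcal K}Y_k\to L^2(\mathcal O)$ be the sum map on the external orthogonal sum. Lemma \ref{lem:indep} gives $\mathcal S^*\mathcal S\ge e^{-a\sigma/8}$. Hence $\mathcal S\mathcal S^*=\sum_{k\in\mathcal K}\Pi_{Y_k}$ has $\sum_{k\in\mathcal K}\nu_k$ eigenvalues that are at least $e^{-a\sigma/8}$. On the other hand,
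\[
J(G_\sigma+\epsilon^2)\ge\sum_{k\in\mathcal K}D_k\ge\frac\epsilon\theta\sum_{k\in\mathcal K}\Pi_{Y_k}.
\]
So $G_\sigma$ has at least that many eigenvalues bounded below by $J^{-1}e^{-5a\sigma/4}-e^{-2a\sigma}$. This number exceeds $e^{-3a\sigma/2}$ for large $\sigma$. We conclude that $\sum_{k\in\mathcal K}\nu_k\le N$, and thus $\sum_{k<n}\nu_k\le\ell N$.

\smallskip\noindent\textit{Summation.} Adding the inequalities \eqref{eq:slot}, we get, for large $\sigma$,
\begin{align*}
\Phi(G_\sigma,a\sigma)-\Phi(G_{2\sigma},a\sigma)&\le N\big(n\log(8\Lambda)+\ell\log(2\theta)\big)\\
&=N\Big(\frac{\Theta\sigma}J+O(\log\sigma)\Big)\le\frac{Na\sigma}{64}.
\end{align*}
Finally, $\Phi(G_\sigma,2a\sigma)\ge Na\sigma/2$ by the definition of $N$.
\end{proof}

\subsection{Step 4: conclusion}

\begin{proof}[Proof of Theorem \ref{th:neg}, case (ii)]
Let $a_i=2^i\beta$ for $i\ge0$. Choose $\sigma_1\ge\sigma_0$ such that, for $\sigma\ge\sigma_1$, estimate \eqref{eq:apriori} holds and Proposition \ref{prop:rec} applies to the finitely many $a_i\le3\Theta$. The numbers
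\[
\phi_i=\sup_{\sigma\ge\sigma_1}\sigma^{-2}\Phi(G_\sigma,a_i\sigma)
\]
are finite by \eqref{eq:apriori}, and $\phi_0=0$ by \eqref{eq:Gc}. We claim that $\phi_i\le16\phi_{i-1}$ for all $i\ge1$.

If $a_i>3\Theta$, the claim follows from \eqref{eq:Ga}, which gives
\[
\Phi(G_\sigma,a_i\sigma)\le\Phi\big(G_{4\sigma},(a_i+3\Theta)\sigma\big)\le\Phi(G_{4\sigma},a_{i-1}\cdot4\sigma).
\]
For the remaining indices we use downward induction. Proposition \ref{prop:rec} and the claim for $i+1$ give
\[
\phi_i\le4\phi_{i-1}+\tfrac1{32}\phi_{i+1}\le4\phi_{i-1}+\tfrac12\phi_i,
\]
so $\phi_i\le8\phi_{i-1}$. The claim is proved.

Hence $\phi_i=0$ for all $i$. This means that $G_{\sigma_1}\le e^{-a_i\sigma_1}$ for all $i$, so $G_{\sigma_1}=0$. As observed in Step 1, this ends the proof.
\end{proof}

\section{Null controllability}\label{sec:pos}

We now prove Theorem \ref{th:pos}. The adjoint of \eqref{eq:sys} is the backward system
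\begin{equation}\label{eq:adj}
\begin{cases}
\dd u=(\A^2u-v-b\bar v-b_1\bar u)\,\dd t+\bar u\,\dd W(t),\\
\dd v=(\A v-b_2\bar u-b_3\bar v)\,\dd t+\bar v\,\dd W(t),\\
(u,v)(T)=(u_T,v_T)\in L^2(\Omega,\mathcal F_T;L^2(\D)^2).
\end{cases}
\end{equation}
By It\^o's formula,
\[
\E\big(\langle y(T),u_T\rangle+\langle z(T),v_T\rangle\big)-\E\big(\langle y_0,u(0)\rangle+\langle z_0,v(0)\rangle\big)
=\E\int_0^T\!\!\int_{\D_0}hu\,\dd x\,\dd t .
\]
By the Hahn--Banach and Riesz theorems, null controllability therefore follows from the observability inequality
\begin{equation}\label{eq:obs}
\E\big(\|u(0)\|^2+\|v(0)\|^2\big)\le C\,\E\int_0^T\|u\|_{\D_0}^2\,\dd t .
\end{equation}
In Step 1 we reduce \eqref{eq:obs} to the existence of suitable norms on $E_K$. We construct these norms in Step 2 and conclude in Step 3.

\subsection{Step 1: a criterion for observability}

On $E_K$ we use the normalized operator $A=\A/\lambda_K$, whose spectrum lies in $(0,1]$.

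\begin{defi}
Let $B>0$ and $M\ge1$. Property $H(B,M)$ holds if, for every large $K$, there are nonnegative symmetric bilinear forms $(\cdot,\cdot)_o$, $(\cdot,\cdot)_2$, $(\cdot,\cdot)_4$ on $E_K$, with seminorms $|\cdot|_o$, $|\cdot|_2$, $|\cdot|_4$, such that for all $v\in E_K$:
\begin{enumerate}
\item[(H1)] $|v|_o\le|v|_4$ and $e^{-BK}\|v\|^2\le|v|_4^2\le|v|_2^2\le e^{BK}\|v\|^2$;
\item[(H2)] $(Av,v)_2\ge|v|_2^2-M|v|_o^2$ and $|Av|_o\le M|v|_2$;
\item[(H3)] $(A^2v,v)_4\ge|v|_4^2+\lambda_K^2|A^2v|_o^2-e^{BK}\|v\|_{\D_0}^2$;
\item[(H4)] $|v|_2\le2|v|_4$, this last condition being required only if $b_2\not\equiv0$.
\end{enumerate}
\end{defi}

The subscripts $2$ and $4$ refer to the order of the equation for which the norm is used, and $|\cdot|_o$ measures the observed part of a function.

\begin{prop}\label{prop:crit}
Assume $H(B,M)$. If $|b(t)|\le\kappa(T-t)$ a.e.\ in $(t_0,T)\times\Omega$ and $36B\sqrt M\,\kappa\le1$, then \eqref{eq:obs} holds.
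\end{prop}

\begin{proof}
Let $s>0$ be small, and set $K=\lceil4B/s\rceil$, $\lambda=\lambda_K$ and $\Lambda=2M\lambda$. The constants $C$ below do not depend on $s$. Since $\lambda\le160B^2/s^2$, we have
\begin{equation}\label{eq:snr}
\Lambda b^2\le320MB^2\kappa^2\le\tfrac14\qquad\text{on }(T-s,T).
\end{equation}

\smallskip\noindent\textit{Low frequencies.} The coefficients of \eqref{eq:adj} commute with $\Pi_K$. In this part we write $v,\bar v$ for $\Pi_Kv,\Pi_K\bar v$, and we set $w=\Lambda\Pi_Ku$, $\bar w=\Lambda\Pi_K\bar u$ and $g=b_2\Lambda^{-1}\bar w+b_3\bar v$. Then
\[
\dd w=\big(\lambda^2A^2w-\Lambda(v+b\bar v)-b_1\bar w\big)\dd t+\bar w\,\dd W,\qquad
\dd v=(\lambda Av-g)\,\dd t+\bar v\,\dd W .
\]
As in hypocoercivity arguments \cite{Vi}, we use an energy with a cross term:
\[
\mathcal L=|v|_2^2-2(w,v)_o+5|w|_4^2,\qquad
\tfrac12|v|_2^2+3|w|_4^2\le\mathcal L\le\tfrac32|v|_2^2+7|w|_4^2 .
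\]
Its drift is $I_1+I_2+I_3$, where
\begin{align*}
I_1&=2\lambda(Av,v)_2+2\Lambda|v|_o^2+2\Lambda b(\bar v,v)_o+|\bar v|_2^2-2(\bar w,\bar v)_o+5|\bar w|_4^2,\\
I_2&=10\lambda^2(A^2w,w)_4,\\
I_3&=-2(g,v)_2+2(g,w)_o-2\lambda^2(A^2w,v)_o-2\lambda(w,Av)_o\\
&\qquad+2b_1(\bar w,v)_o-10\big(\Lambda(v+b\bar v)+b_1\bar w,w\big)_4 .
\end{align*}
By \eqref{eq:snr}, $2\Lambda|b(\bar v,v)_o|\le\Lambda|v|_o^2+\frac14|\bar v|_2^2$. Also $2|(\bar w,\bar v)_o|\le\frac14|\bar v|_2^2+4|\bar w|_4^2$. Thus (H2) and (H3) give
\begin{align*}
I_1&\ge2\lambda|v|_2^2+\tfrac12|\bar v|_2^2+|\bar w|_4^2,\\
I_2&\ge10\lambda^2|w|_4^2+10\lambda^4|A^2w|_o^2-10\lambda^2e^{BK}\|w\|_{\D_0}^2 .
\end{align*}
For $I_3$ we use $|Av|_o\le M|v|_2$, $\Lambda|b|\le\sqrt\Lambda$, and $|g|_2\le C(|\bar w|_4+|\bar v|_2)$, which follows from (H4). Young's inequality, applied to each term, yields
\[
|I_3|\le C\lambda^{-1/2}\big(\lambda|v|_2^2+|\bar v|_2^2+|\bar w|_4^2+\lambda^2|w|_4^2+\lambda^4|A^2w|_o^2\big).
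\]
For small $s$ this is absorbed, and we obtain
\begin{equation}\label{eq:Lyap}
\frac{\dd}{\dd t}\E\mathcal L\ge\lambda\,\E\mathcal L-10\lambda^2\Lambda^2e^{BK}\,\E\|\Pi_Ku\|_{\D_0}^2\qquad\text{on }(T-s,T).
\end{equation}

\smallskip\noindent\textit{Iteration.} We follow the telescoping argument of \cite{Mi}. Let $X=(u,v)$ be the full solution and let $\mathcal E(s)=\E\|X(T-s)\|^2$. Integrating \eqref{eq:Lyap} and using (H1), we get, for small $s$,
\[
\E\|\Pi_KX(T-s)\|^2\le e^{3BK}\Big(e^{-\lambda s/4}\mathcal E(3s/4)+\E\int_{T-s}^{T-3s/4}\|\Pi_Ku\|_{\D_0}^2\,\dd t\Big).
\]
By It\^o's formula, each Fourier coefficient $X_k\in\R^2$ satisfies $\frac{\dd}{\dd t}\E|X_k|^2\ge(2\lambda_k-C)\E|X_k|^2$. Consequently $\mathcal E(s')\le C\mathcal E(s'')$ whenever $s'\ge s''$, and
\[
\E\|(1-\Pi_K)X(t)\|^2\le Ce^{-\lambda s/4}\mathcal E(s/2)\qquad\text{for }t\le T-3s/4 .
\]
Since $\|\Pi_Ku\|_{\D_0}\le\|u\|_{\D_0}+\|(1-\Pi_K)u\|$, these estimates give
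\[
\mathcal E(s)\le Ce^{3BK}\Big(e^{-\lambda s/4}\mathcal E(s/2)+\E\int_{T-s}^{T-s/2}\|u\|_{\D_0}^2\,\dd t\Big).
\]
For small $s$ we have $Ce^{3BK}\le e^{16B^2/s}$ and $\lambda s/4\ge32B^2/s$. Hence
\[
e^{-16B^2/s}\mathcal E(s)\le e^{-16B^2/(s/2)}\mathcal E(s/2)+\E\int_{T-s}^{T-s/2}\|u\|_{\D_0}^2\,\dd t .
\]
We add these inequalities for $s,s/2,s/4,\dots$. As $\mathcal E$ is bounded and $\mathcal E(T)\le C\mathcal E(s)$, this proves \eqref{eq:obs}.
\end{proof}

\subsection{Step 2: norms adapted to a small interval}

\begin{prop}\label{prop:norms}
There are absolute constants $B,C>0$ and $\rho_0\in(0,1/e]$ such that, if $\rho\le\rho_0$ and $I_\rho(x_0)\subset\D_0$, then $H(B,CS^{3/2})$ holds. If moreover $b_2\equiv0$, then $H(B,CS)$ holds.
\end{prop}

In this step, $C$ and $C_i$ denote absolute constants, which we take larger than $1$. The threshold for $K$ may depend on $\rho$, and we assume $S\ge1$. For $v\in E_K$ and $j\ge0$, define the vectors
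\[
f_0(v)=\big(v(x_0),v_x(x_0)\big),\qquad f_j(v)=f_0(A^jv),\qquad R_\zeta(v)=f_0\big((\zeta-A)^{-1}v\big)\in\mathbb C^2 .
\]
We have $|f_0(e_k)|\ge1$ and $|f_0(v)|\le5K^{3/2}\|v\|$. For $\alpha\in\{\pi/4,\pi/2\}$, set
\[
\Gamma_\alpha=\{2+te^{\pm\mathrm i\alpha}:t\ge0\},\qquad
[v]_\alpha^2=\int_{\Gamma_\alpha}|R_\zeta(v)|^2\,\frac{|\dd\zeta|}{|\zeta|^4},\qquad
\gamma=\frac{\pi}{2(\pi-\alpha)} .
\]
On both contours $\operatorname{Re}\zeta\ge2$, which gives dissipation for the heat equation. On $\Gamma_{\pi/4}$ we also have $\operatorname{Re}\zeta^2\ge4$, which gives dissipation for the fourth-order equation. The exponents in Proposition \ref{prop:norms} are the two values $3/2$ and $1$ of $1/\gamma$.

\begin{lem}\label{lem:markov}
There are $C_1,C_2$ such that, with $r=\lceil K/S\rceil$ and $\mu=2(C_2S)^{1/\gamma}$, we have for large $K$
\[
\|v\|\le C_1^K[v]_\alpha,\qquad|f_r(v)|\le\mu^{r-1}[v]_\alpha,\qquad v\in E_K .
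\]
\end{lem}

\begin{proof}
The contour $\Gamma_\alpha$ bounds the domain $\mathcal U=\{|\arg(1-\zeta/2)|<\pi-\alpha\}$, which contains $[0,1]$. On $\overline{\mathcal U}$, the function $\eta=(1-\zeta/2)^\gamma$ has nonnegative real part. Thus $\omega=(\eta-1)/(\eta+1)$ satisfies
\[
|\omega|\le1,\quad|1-\omega|\le\frac2{\max\{1,|\eta|\}}\le8|\zeta|^{-\gamma}\quad\text{on }\overline{\mathcal U},
\qquad|\omega|\le\tfrac13\quad\text{on }[0,1].
\]
For integers $m,n\ge1$, let $\Xi=(1-\omega)^m\sum_{i<n}\binom{m+i-1}i\omega^i$. The coefficients of the sum add up to $\binom{m+n-1}m\le(e(n+m)/m)^m$, and the full series equals $(1-\omega)^{-m}$. Therefore
\begin{gather*}
|\Xi|\le\Big(8e\,\frac{n+m}m\Big)^m|\zeta|^{-\gamma m}\quad\text{on }\overline{\mathcal U},\\
|1-\Xi|\le(4/3)^m\,2^{-n}\sum_{i\ge0}\tbinom{m+i-1}i(2/3)^i=4^m2^{-n}\quad\text{on }[0,1].
\end{gather*}
Suppose that $\gamma m\ge j+3$. Cauchy's formula in $\mathcal U$ gives
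\[
f_0\big(A^j\Xi(A)v\big)=\frac1{2\pi\mathrm i}\int_{\partial\mathcal U}\zeta^j\,\Xi(\zeta)R_\zeta(v)\,\dd\zeta ,
\]
and the Cauchy--Schwarz inequality leads to
\begin{equation}\label{eq:cauchy}
|f_j(v)|\le\Big(C\,\frac{n+m}m\Big)^m[v]_\alpha+5K^{3/2}4^m2^{-n}\|v\| .
\end{equation}

Let $l_k$ be the Lagrange polynomials for the nodes $k^2/K^2$, $1\le k\le K$. The sum of the absolute values of the coefficients of $l_k$ is at most
\[
\frac{2^{K}K^{2K-2}}{\prod_{i\ne k}|k^2-i^2|}\le\frac{2^KK^{2K-2}}{((k-1)!\,(K-k)!)^2}\le C^K .
\]
As $f_0(l_k(A)v)=\langle v,e_k\rangle f_0(e_k)$, we get $\|v\|\le C^K\max_{j<K}|f_j(v)|$. We apply \eqref{eq:cauchy} with $m=5K$ and with $n$ a large absolute multiple of $K$. The last term is then absorbed, which proves the first inequality.

Next take $j=r$ and $m=\lceil(r+3)/\gamma\rceil$, so that $K/S\le m\le r/\gamma+6\le8K$. Let $n$ be an absolute multiple of $K$ such that $5K^{3/2}4^m2^{-n}C_1^K\le1$. Then \eqref{eq:cauchy} gives
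\[
|f_r(v)|\le2(C_2S)^{r/\gamma+6}[v]_\alpha=2^{1-r}(C_2S)^6\mu^r[v]_\alpha .
\]
Since $r\to\infty$ with $K$, the second inequality follows.
\end{proof}

We also need to know that $f_0,\dots,f_{r+1}$ can be observed at an exponential cost whose rate does not depend on $\rho$. The proof is in Appendix \ref{app:jets}.

\begin{lem}\label{lem:jets}
There is an absolute $\rho_0\in(0,1/e]$ such that every $D>0$ admits $D'>0$, depending only on $D$, with the following property. If $\rho\le\rho_0$, $I_\rho(x_0)\subset\D_0$, $K$ is large and $r=\lceil K/S\rceil$, then
\[
Y(v):=\max_{j\le r+1}|f_j(v)|\le e^{D'K}\|v\|_{\D_0}+e^{-DK}\|v\|,\qquad v\in E_K .
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:norms}]
Take $\alpha=\pi/4$ for the first assertion and $\alpha=\pi/2$ for the second. With $r$ and $\mu$ as in Lemma \ref{lem:markov}, define
\[
|v|_o^2=\sum_{j<r}\mu^{-2j}|f_j(v)|^2,\qquad|v|_4^2=|v|_o^2+[v]_{\pi/4}^2,\qquad|v|_2^2=|v|_4^2+[v]_\alpha^2 .
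\]
Condition (H4) is clear. Condition (H1) follows from Lemma \ref{lem:markov} and the bound $|v|_2^2\le CK^4\|v\|^2$.

The second inequality of Lemma \ref{lem:markov} gives $|Av|_o^2\le\mu^2|v|_o^2+[v]_\alpha^2$. Since $R_\zeta(Av)=\zeta R_\zeta(v)-f_0(v)$ and $\operatorname{Re}\zeta\ge2$, we obtain
\begin{align*}
(Av,v)_2&\ge-\mu|v|_o^2+2\big([v]_{\pi/4}^2+[v]_\alpha^2\big)-C|v|_o\big([v]_{\pi/4}+[v]_\alpha\big)\\
&\ge|v|_2^2-(\mu+C)|v|_o^2 .
\end{align*}
So (H2) holds with $M=CS^{1/\gamma}$.

Finally, $R_\zeta(A^2v)=\zeta^2R_\zeta(v)-\zeta f_0(v)-f_1(v)$, and both $|v|_o^2$ and $|A^2v|_o^2$ are at most $KY(v)^2$. As $\operatorname{Re}\zeta^2\ge4$ on $\Gamma_{\pi/4}$,
\begin{align*}
(A^2v,v)_4-\lambda_K^2|A^2v|_o^2&\ge4[v]_{\pi/4}^2-CY(v)[v]_{\pi/4}-CK^5Y(v)^2\\
&\ge3|v|_4^2-CK^5Y(v)^2 .
\end{align*}
Lemma \ref{lem:jets} with $D=1+\log C_1$ gives $Y(v)\le e^{D'K}\|v\|_{\D_0}+e^{-K}|v|_4$. This proves (H3) for large $K$, with an absolute constant $B$.
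\end{proof}

\subsection{Step 3: proof of the controllability results}

\begin{proof}[Proof of Theorem \ref{th:pos}]
For $\rho\le\rho_0$, cases (ii) and (iii) follow from Propositions \ref{prop:crit} and \ref{prop:norms}. If $\rho_0<\rho\le1/2$, we replace $\rho$ by $\rho_0$, which changes $|\log\rho|$ by a bounded factor.

For case (i) we use the following Remez inequality \cite[Theorem 5.1.2]{BE}. If a real trigonometric polynomial of degree at most $K$ is bounded by $1$ in absolute value outside a subset of $[-\pi,\pi)$ of measure at most $s\le\pi/2$, then it is bounded everywhere by $e^{4Ks}$.

Let $\delta=1-|\D_0|\le1/8$ and $v\in E_K$. By Chebyshev's inequality, $|v|\le\delta^{-1/2}\|v\|_{\D_0}$ outside a subset of $\D$ of measure at most $2\delta$. Applying the Remez inequality to $v(\cdot/\pi)$ with $s=4\pi\delta$ gives
\[
\|v\|^2\le\delta^{-1}e^{32\pi\delta K}\|v\|_{\D_0}^2 .
\]
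Since $32\pi<101$, property $H(101\delta,1)$ holds with all three forms equal to $\langle\cdot,\cdot\rangle$. Proposition \ref{prop:crit} ends the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Suppose first that some $\kappa>\kappa(b)$ satisfies one of the conditions (i)--(iii) of Theorem \ref{th:pos}. There is a zero $t_1\in(0,T]$ of $b$ such that $|b(t)|\le\kappa(t_1-t)$ on a left neighborhood of $t_1$. We drive the state to zero at time $t_1$ and take $h=0$ afterwards. So the system is null controllable, and it remains so for any larger control region.

Suppose next that some $\kappa\in(0,\kappa(b))$ satisfies condition (i) or (ii) of Theorem \ref{th:neg}. Given a solution that vanishes at $T$, let $t_1$ be the first zero of the continuous function $\E(\|y\|^2+\|z\|^2)$. If $t_1>0$, then $|b(t)|\ge\kappa(t_1-t)$ on a left neighborhood of $t_1$, whether or not $b(t_1)=0$. Theorem \ref{th:neg} with final time $t_1$ contradicts the minimality of $t_1$. Hence $(y_0,z_0)=0$.

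These two facts prove the equivalence and (b). They also prove (c), with $\kappa=2\kappa(b)$ for the upper bounds and $\kappa=\kappa(b)/2$ for the lower bound. Part (a) follows from Lemma \ref{lem:elem} on $[t,T]$ by letting $t\to0$.
\end{proof}

\section{Further remarks and conclusions}\label{sec:further}

\begin{enumerate}
\item \textit{Finitely many modes do not see the obstruction.} Let $b\in C^1([0,T])$ be deterministic, with a zero in $(0,T]$. By Corollary \ref{cor:main}, each datum has a null control $h$ acting on all of $\D$. For any $\D_0$ and $K$, the map $\Pi_K\chi_{\D_0}:L^2(\D_0)\to E_K$ is onto. Using a right inverse, we find a control $\tilde h$ on $\D_0$ with $\Pi_K\chi_{\D_0}\tilde h=\Pi_Kh$, and it gives $\Pi_Ky(T)=\Pi_Kz(T)=0$. Thus null controllability of all the Galerkin projections does not imply that of \eqref{eq:sys}, even though the coefficients do not depend on $x$.

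\item \textit{Other orders of vanishing.} Let $b(t)=\kappa(T-t)^\nu$ with $\kappa>0$ and $\nu\ge0$, and assume that $\D_0$ is not dense in $\D$. Theorems \ref{th:neg} and \ref{th:pos} and Lemma \ref{lem:elem} show that the system is null controllable if $\nu>1$, and that no nonzero datum can be driven to zero if $\nu<1$.

\item \textit{The exponent when $b_2\not\equiv0$.} In this case our bounds for short intervals do not match. We have controllability for slopes below $c_*|\log\rho|^{-3/4}$ and its failure above $C_*|\log\rho|^{-1/2}$. The exponent $3/4$ comes from (H4), which forces the same contour to serve both equations. We do not know whether this loss is real. We have not determined the optimal constants in any regime.

\item \textit{Nonlinear systems and higher dimensions.} Our results concern the linear one-dimensional system. It would be natural to extend the statistical null controllability theorem of \cite{HP} to the range of Theorem \ref{th:pos}. The source term method used there would have to be modified, since it steers the linear system to rest on a sequence of subintervals, and Lemma \ref{lem:elem} forbids this where $b$ does not vanish. In higher dimensions, new versions of Lemmas \ref{lem:indep} and \ref{lem:markov} would be needed.
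\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:indep}}\label{app:indep}

In both appendices, $C$ denotes absolute constants. We use the following fact. If $p$ is a polynomial of degree less than $n$ and $I$ is an interval with center $x_I$, then
\begin{equation}\label{eq:leg}
|p^{(i)}(x_I)|\le i!\,C^n|I|^{-i-1/2}\|p\|_{L^2(I)},\qquad i\ge0 .
\end{equation}
To see this, rescale to $(-1,1)$ and expand $p$ in the normalized Legendre polynomials of degree less than $n$, whose coefficients are bounded by $C^n$.

\smallskip\noindent\textit{Reduction to Gaussians on the line.} Let $\mathcal H_\tau=\{p(x)e^{-\tau x^2/4}:\deg p<2r\}$. For a rapidly decreasing function $f$ on $\R$, set
\begin{gather*}
\mathcal Tf(x)=\sum_{k\in\mathbb Z}\big(f(x+2k-x_0)-f(-x+2k-x_0)\big),\qquad x\in\mathcal O,\\
\|f\|_*=\|f\|_{L^2(\{|x|>\delta\})},\qquad t(f)=\|(1+|x|)f\|_{L^2(\{|x|>2\delta\})}.
\end{gather*}
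The derivatives of $e^{-\tau x^2/4}$ of order less than $2r$ span $\mathcal H_\tau$. By the method of images, $\mathcal B(\tau,r)=\mathcal T\mathcal H_\tau$. Apart from $x$ itself, the points $\pm x+2k$ lie in distinct unit intervals outside $\D$, hence at distance at least $2\delta$ from $x_0$. It follows that
\begin{equation}\label{eq:images}
\big|\,\|\mathcal Tf\|-\|f\|_*\big|\le C\,t(f).
\end{equation}

Let $f=pe^{-\tau x^2/4}\in\mathcal H_\tau$ with $\tau\ge\sigma$. On $I=(\delta,3\delta/2)$ we have $\|p\|_{L^2(I)}\le e^{9\tau\delta^2/16}\|f\|_*$. By \eqref{eq:leg} and Taylor's formula, for $|x|\ge2\delta$,
\[
|f(x)|\le\delta^{-1/2}(C|x|/\delta)^{2r}e^{-7\sigma x^2/64}\|f\|_*\le\delta^{-1/2}e^{-\sigma x^2/16}\|f\|_* ,
\]
provided that $r\le c_1\sigma$ with $c_1=c_1(\delta)$ small. As $2\beta<\delta^2/4$, for large $\sigma$ this gives
\begin{equation}\label{eq:tail}
t(f)\le e^{-2\beta\sigma}\|f\|_* .
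\end{equation}

\smallskip\noindent\textit{Separation of the Gaussians.} Write a function on $\{|x|>\delta\}$ as $f(x)=f^0(x^2)+xf^1(x^2)$, and define
\[
Uf(x)=f^0(x^2+4/\sigma)+xf^1(x^2+4/\sigma).
\]
Since $\|f\|_*^2=\int_{\delta^2}^\infty\big(|f^0(\xi)|^2\xi^{-1/2}+|f^1(\xi)|^2\xi^{1/2}\big)\dd\xi$, the operator $U$ has norm at most $2$ for $\sigma\ge4/\delta^2$.

Let $\zeta_j=e^{-\tau_j/\sigma}$. On $\mathcal H_{\tau_j}$, the operator $U-\zeta_j$ lowers the degrees of the polynomial factors of $f^0$ and $f^1$, which are less than $r$. Hence $(U-\zeta_j)^r=0$ on $\mathcal H_{\tau_j}$. Moreover $|\zeta_i-\zeta_j|\ge e^{-2}|i-j|/J$. So the Lagrange polynomials $l_j$ for the nodes $\zeta_1,\dots,\zeta_J$ satisfy
\[
\|l_j(U)\|\le\frac{(3e^2J)^{J-1}}{(j-1)!\,(J-j)!}\le C^J .
\]
The polynomial $q_r(X)=\sum_{i=r}^{2r-1}\binom{2r-1}iX^i(1-X)^{2r-1-i}$ is divisible by $X^r$, and $1-q_r$ is divisible by $(1-X)^r$. Thus $q_r(l_j(U))$ is the identity on $\mathcal H_{\tau_j}$ and vanishes on $\mathcal H_{\tau_i}$ for $i\ne j$. Its norm is at most $(1+2\|l_j(U)\|)^{2r-1}$. Consequently, if $f=\sum_jf_j$ with $f_j\in\mathcal H_{\tau_j}$, then
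\begin{equation}\label{eq:sep}
\|f_j\|_*\le C^{Jr}\|f\|_* .
\end{equation}

\smallskip\noindent\textit{Conclusion.} Decrease $c_1$ so that the constant in \eqref{eq:sep} is at most $e^{\beta\sigma/32}$. Write $\eta_j=\mathcal Tf_j$. By \eqref{eq:images}--\eqref{eq:sep} and $J\le c_1\sigma$, for large $\sigma$ we have $\|\eta_j\|\le2\|f_j\|_*$ and
\[
\Big\|\sum_j\eta_j\Big\|\ge\big(1-CJe^{\beta\sigma/32-2\beta\sigma}\big)\|f\|_*\ge\tfrac12\|f\|_* .
\]
Hence $\sum_j\|\eta_j\|^2\le16Je^{\beta\sigma/16}\|\sum_j\eta_j\|^2$, and the lemma follows. \qed

\section{Proof of Lemma \ref{lem:jets}}\label{app:jets}

By definition,
\[
Y(v)\le2\pi K\max_{i\le2r+3}(\pi K)^{-i}|v^{(i)}(x_0)| .
\]
Let $n=\lceil(2D+6)K/S\rceil$, and let $p$ be the Taylor polynomial of $v$ at $x_0$ of degree $n-1$. Since $|v^{(n)}|\le\sqrt{2K}(\pi K)^n\|v\|$ and $K/n\le S$, we have
\[
|v-p|\le\sqrt{2K}\,(e\pi S\rho)^n\|v\|\qquad\text{on }I_\rho(x_0).
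\]
Let $i\le2r+3\le2K/S+5$. For large $K$ we have $i<n$, $i!\le(\pi K)^i$ and $\rho^{-i-1}\le\rho^{-6}e^{2K}$. So \eqref{eq:leg} on $I_\rho(x_0)$ gives
\[
Y(v)\le2\pi K\rho^{-6}e^{2K}\Big(C^n\|v\|_{\D_0}+\sqrt{2K}\,(Ce\pi S\rho)^n\|v\|\Big).
\]
Choose $\rho_0\le1/e$ such that $Ce\pi S\rho\le\sqrt\rho$ for all $\rho\le\rho_0$. Then
\[
(Ce\pi S\rho)^n\le e^{-nS/2}\le e^{-(D+3)K}.
\]
As $n\le(2D+7)K$, the lemma holds for large $K$ with $D'=3+(2D+7)\log C$. \qed

\end{document}
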